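\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}
\newtheorem*{assumpMD}{Assumption MD}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\by}{\boldsymbol{y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\spn}{span}

\title{\large State-Dependent Local Projections and Vector Autoregressions\\ beyond the Lag Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

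\begin{document}
\maketitle

\begin{abstract}
\citet{Winkler} constructs a vector autoregression (VAR) that matches the state-dependent local projection (LP) for a binary state, up to the lag order $p$. This paper allows any state and carries the equivalence past the lag order. One constant-coefficient VAR in discounted sums of the interacted shock exactly matches the LP impact response and $p$ further summaries, which can be present values over all horizons. The outcome dynamics only need to be stationary. No VAR with $p$ linear filters of the shock matches more. For present values, the horizon over which the two methods agree to a given tolerance grows exponentially in $p$ instead of linearly, and the worst-case gap falls at the best possible geometric rate. With regime interactions, the new VAR is exact at all horizons in Markov-switching models.
\end{abstract}

\section{Introduction}

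Researchers who ask whether an observed shock $X_t$ acts differently across states of the economy usually run a local projection \citep[LP,][]{Jorda} with interaction terms,
\begin{equation}\label{eq:lp}
Y_{t+h}=X_t\,f(S_{t-1})'\beta_h+\text{error}_{h,t+h}.
\end{equation}
Here $S_{t-1}$ is the lagged state and $f$ collects regime dummies, polynomials or other functions of it.

Without interactions, a vector autoregression (VAR) with $p$ lags has the same estimand as the LP for $h\le p$ \citep{PMW}. \citet{Winkler} shows that conventional state-dependent VARs lose this property. That paper restores it with a `backshifted' VAR, which fits one autoregression for each prediction step and conditions all of them on $S_{t-1}$. By its Proposition 1, the backshifted VAR and the LP agree for $h\le p$ if the state is binary and the shock is independent of the past. For $h>p$, the result needs an extra orthogonality condition on the projection errors.

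The restriction to $h\le p$ matters. Quarterly VARs often have four lags, while summaries such as the present-value multiplier \citep{MU} add up responses over many years. I show that the lag order limits the number of features of the LP response that a VAR reproduces, but not how far into the future these features reach. There are three contributions.

First, I introduce the \emph{discounted VAR}. It is an ordinary linear VAR in which the shock is replaced by a discounted sum of past values of $f(S_{t-1})X_t$. The researcher picks $p$ discount factors, called nodes. Each node at zero adds one horizon at which the VAR and the LP agree. A node at $\delta\ne0$ makes them agree on the infinite sum $\sum_{h\ge0}\delta^h\beta_h$. The state may be continuous, multidimensional and endogenous, and the shock may be heteroskedastic. Among all VARs that contain $p$ linear filters of the interacted shock, discounted VARs are the only ones that match this many summaries.

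Second, I determine how far the equivalence reaches. Consider all present values with an effective horizon of at most $H$ periods. Relative to the largest possible present value, the worst-case gap between the backshifted VAR and the LP is at least $1-2(p+1)/(H+1)$. For a discounted VAR it is at most
\[
4\exp\left(-\frac{\pi^2p}{2\log(4H)}\right).
\]
The number of lags needed thus falls from order $H$ to order $\log H$. Lower bounds show that no other choice of filters improves this order or the geometric rate in $p$.

Third, I compare the two methods horizon by horizon. The gap over all horizons is geometrically small in $p$ if the true response is a mixture of geometric decays. With regime interactions it is zero in Markov-switching VARs. In that class the backshifted VAR can be biased at every lag order.

\paragraph*{Literature} The closest results are those of \citet{PMW} and \citet{Winkler}. With all nodes at zero, my first proposition amounts to the argument of the former applied to the vector $f(S_{t-1})X_t$. \citet{Ludwig} obtains a finite-sample equivalence by raising the lag order with the horizon. \citet{MOPQW} analyze the truncation bias of VARs under local misspecification, and \citet{NB} and \citet{CPV} respond to it by combining VAR and LP estimates. The bounds below allow misspecification of any size. What state-dependent LPs estimate is studied by \citet{GHKP24}, \citet{KPM}, \citet{Winkler}, \citet{David} and \citet{You}. I take the LP estimand as the target. Nonlinear functions of a shock appear as VAR regressors in \citet{DFGS} and \citet{GHKP21}.

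Several ideas come from elsewhere. Geometric and negative binomial lags go back to \citet{Koyck} and \citet{Solow}, and rational filters are standard in system identification \citep{HVW}. \citet{MR} show that a least-squares fit to a linear system reproduces its first impulse responses, and \citet{LVD} prove the stability of such fits with autoregressive inputs. In model reduction, projecting a known linear system on a rational Krylov space interpolates its transfer function \citep{Grimme}. The exact matching in Proposition~\ref{prop:main} is a stochastic version of that principle. \citet{HSZ} use a small number of fixed filters to predict persistent linear systems. My optimal nodes solve Zolotarev's approximation problem \citep{BT}, and the link between widths and Blaschke products behind one of my lower bounds goes back to \citet{FM}. To my knowledge, the LP--VAR equivalence for present values, its converse and the sharp rate for the worst-case gap are new, even without state-dependence.

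\paragraph*{Outline} Section~\ref{sec:example} explains the idea in an example. Section~\ref{sec:var} defines the estimator and characterizes exact equivalence. Section~\ref{sec:horizon} bounds the gap at long horizons. The appendices contain the proofs.

\section{Running Example and Preview of Results}\label{sec:example}

Write $\xi_t\equiv f(S_{t-1})X_t$ for the interacted shock and $\Sigma\equiv\E[\xi_t\xi_t']$. The estimand of \eqref{eq:lp} is $\beta_h=\Sigma^{-1}\E[\xi_tY_{t+h}]$.

\begin{example}
Add a second shock to the running example of \citet{Winkler}:
\begin{equation}\label{eq:ex}
Y_t=\rho(S_{t-1})Y_{t-1}+a(S_t)X_t+u_t .
\end{equation}
The pairs $(X_t,u_t)$ are i.i.d.\ $N(0,I_2)$ and independent of the state, which is a stationary Markov process. The function $a$ is bounded and $0\le\rho\le\bar\delta<1$. If the state is continuous, the equivalence result for the backshifted VAR does not apply. If it is binary, the result covers $h\le p$, and Section~\ref{sec:ms} shows that it can fail at $h=p+1$ however large $p$ is.

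Suppose the object of interest is the present value $\beta(\delta)\equiv\sum_h\delta^h\beta_h$ for some $\delta\in(0,1)$. Form the stock of past shocks $w_t=\delta w_{t-1}+\xi_t$ and fit a VAR with one lag to $(w_t,Y_t)$. Its outcome equation is the linear projection
\begin{equation}\label{eq:exvar}
Y_t=\phi Y_{t-1}+\alpha_0'\xi_t+\alpha_1'w_{t-1}+e_t .
\end{equation}
The VAR responses are $\theta_0=\alpha_0$ and $\theta_h=\phi\theta_{h-1}+\delta^{h-1}\alpha_1$. Their present value therefore solves
\[
(1-\phi\delta)\,\theta(\delta)=\alpha_0+\frac{\delta}{1-\delta^2}\,\alpha_1 .
\]
Now note that $w_t$ is a linear combination of the regressors in \eqref{eq:exvar}, so $\E[w_te_t]=0$. Multiply \eqref{eq:exvar} by $w_t$ and take expectations. Since $\E[w_tY_t]=\Sigma\beta(\delta)$ and $\E[w_tY_{t-1}]=\delta\Sigma\beta(\delta)$, this gives
\[
(1-\phi\delta)\,\beta(\delta)=\alpha_0+\frac{\delta}{1-\delta^2}\,\alpha_1 .
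\]
A population VAR has no explosive root, so $|\phi|\le1$ and $\theta(\delta)=\beta(\delta)$.
\end{example}

The calculation did not use the form of \eqref{eq:ex}. Equality of the present values is one of the normal equations of the VAR, and it holds however badly the VAR is specified. The next section develops this observation in general.

\section{Local Projections and the Discounted VAR}\label{sec:var}

\subsection{Econometric Framework}

The state takes values in an arbitrary measurable space, and $f$ maps it to $\mathbb R^k$. Let $\bQ_t$ collect the VAR variables other than the shock, in companion form and with means removed. Its first entry is $Y_t$, which has variance $\sigma_Y^2>0$. The \emph{baseline} choice is $\bQ_t=(Y_t,\dots,Y_{t-\ell+1})'$ for some $\ell\ge1$. Other series and interactions with the state may be added.

\begin{assumpMD}
The process $(\xi_t,\bQ_t)$ is covariance stationary and $\Sigma$ is positive definite. The process $(X_t,S_t,\bQ_t)$ is adapted to a filtration $(\F_t)$ with $\E[X_t\mid\F_{t-1}]=0$.
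\end{assumpMD}

This martingale difference condition makes $\xi_t$ white noise that is orthogonal to past values of $\bQ_t$. It is weaker than independence of the shock from the past. In particular, the variance of the shock may depend on the state. Below, $f$ is fixed and `every data generating process' (DGP) means every process that satisfies Assumption MD.

Responses are measured in the norm $\|v\|_\Sigma\equiv(v'\Sigma v)^{1/2}$. Let $\mathcal H$ be the space of real square-summable sequences $c=(c_0,c_1,\dots)$ with the usual inner product. I identify a sequence with its power series $c(z)=\sum_hc_hz^h$, and $L$ is the lag operator.

\subsection{The Discounted VAR Estimator}

Choose \emph{nodes} $\lambda_1,\dots,\lambda_p$ with $|\lambda_i|<1$. They may be repeated, and complex nodes must come in conjugate pairs. Define
\[
q(z)\equiv\prod_{i=1}^p(1-\lambda_iz),\qquad w_t\equiv q(L)^{-1}\xi_t,\qquad \bW_t\equiv(w_t',\dots,w_{t-p+1}')' .
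\]
With $\bV_t\equiv(\bW_t',\bQ_t')'$, the discounted VAR is the linear projection
\begin{equation}\label{eq:var}
\bV_t=\Pi\bV_{t-1}+A\xi_t+\boldsymbol E_t,\qquad \E[\boldsymbol E_t(\bV_{t-1}',\xi_t')]=0 .
\end{equation}
Because $\xi_t$ is the innovation in $w_t$, this is a block-recursive VAR with $w_t$ ordered first and $p$ lags of $w_t$. Its impulse response $\theta_h\in\mathbb R^k$ is given by
\begin{equation}\label{eq:theta}
\theta_h'\equiv\iota'\Pi^hA,
\end{equation}
where $\iota'\bV_t=Y_t$. The response in state $s$ is $f(s)'\theta_h$.\footnote{Collinear variables do no harm. The normal equations determine $\Pi$ on the range of $\E[\bV_t\bV_t']$. This range is invariant under $\Pi$ and contains the columns of $A$, so every solution gives the same $\theta_h$.} One set of coefficients serves all horizons, and the transition law of the state is not needed.

The lag filters contained in $\bW_t$ and in $(\xi_t,\bW_{t-1})$ form two subspaces of $\mathcal H$. With $P$ ranging over real polynomials, they are
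\begin{equation}\label{eq:K}
\K\equiv\{P/q:\deg P<p\},\qquad \K^+\equiv\spn\{1\}\oplus z\K=\{P/q:\deg P\le p\}.
\end{equation}

\begin{prop}\label{prop:main}
Let Assumption MD hold. Then for every weight sequence $c\in\mathcal H$,
\begin{equation}\label{eq:main}
\Big\|\sum_{h=0}^\infty c_h\theta_h-\sum_{h=0}^\infty c_h\beta_h\Big\|_\Sigma\le2\sigma_Y\dist(c,\K^+),
\end{equation}
and both sums converge absolutely. They are equal for all $c$ in the $(p+1)$-dimensional space $\K^+$. In particular:
\begin{enumerate}
\item[(i)] If $m\ge0$ nodes are zero, then $\theta_h=\beta_h$ for $h=0,\dots,m$.
\item[(ii)] If $\delta\neq0$ is a real node of multiplicity $r$, then
\[
\sum_{h=0}^\infty h^j\delta^h\theta_h=\sum_{h=0}^\infty h^j\delta^h\beta_h,\qquad j=0,\dots,r-1 .
\]
\end{enumerate}
\end{prop}
Appendix~\ref{app:main} gives the proof.

With $m=p$, part (i) delivers the guarantee of the backshifted VAR for any state and any $f$. Part (ii) concerns all horizons and needs no further assumption.

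\paragraph*{Practical Implications} Suppose $m$ nodes are zero and the others are real and distinct. By partial fractions, $\bW_t$ can then be replaced by $\xi_t,\dots,\xi_{t-m+1}$ and one stock $w_{i,t}=\lambda_iw_{i,t-1}+\xi_t$ for each nonzero node. The proposition applies to every entry of $\bQ_t$. If $\bQ_t$ contains output and government spending, a single stock with node $\delta$ therefore makes the present-value multipliers of the VAR and the LP equal in every state.

For strictly stationary and ergodic data without collinearity, least squares is consistent for $(\Pi,A)$. The stocks can be started at zero, since the resulting error decays geometrically. The present value is the continuous function $\iota'(I-\delta\Pi)^{-1}A$ of these coefficients, so it is estimated consistently as well.

\begin{remark}
The causal interpretation of the LP carries over. Let $f_{t-1}\equiv f(S_{t-1})$ and $\tau_h(s)\equiv\E[Y_{t+h}X_t\mid S_{t-1}=s]/\E[X_t^2]$. Suppose the conditions of \citet[Proposition 2]{Winkler} hold at all horizons. They include independence of $X_t$ from the state and the other determinants of $Y_{t+h}$. That result says that $\beta_h=\E[f_{t-1}f_{t-1}']^{-1}\E[f_{t-1}\tau_h(S_{t-1})]$, where $\tau_h(s)$ is a convex average of marginal causal effects. For every node $\delta\in(0,1)$ it follows that
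\[
(1-\delta)\sum_h\delta^h\theta_h=\E[f_{t-1}f_{t-1}']^{-1}\,\E\Big[f_{t-1}\sum_h(1-\delta)\delta^h\tau_h(S_{t-1})\Big].
\]
Sum and expectation can be exchanged because $\E[\tau_h(S_{t-1})^2]\le\sigma_Y^2/\E[X_t^2]$. The VAR thus estimates the projection on $f_{t-1}$ of a convex average of causal effects, taken over shock levels and all horizons.
\end{remark}

\subsection{Understanding the Limits of Exact Equivalence}

Could moving averages, polynomial lags or some other filters do better? Let $\K$ now be any $p$-dimensional subspace of $\mathcal H$, with basis $d_1,\dots,d_p$. Let $\bW_t$ stack the vectors $d_i(L)\xi_t$, and put $\K^+\equiv\spn\{1\}\oplus z\K$. I call \eqref{eq:var}--\eqref{eq:theta} with this $\bW_t$ and the baseline $\bQ_t$ a \emph{filtered VAR}. Let $\mathcal M$ be the space of all $c\in\mathcal H$ such that $\sum_hc_h\theta_h=\sum_hc_h\beta_h$ for every DGP.

\begin{prop}\label{prop:converse}
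In a filtered VAR, every tail $(c_j,c_{j+1},\dots)$, $j\ge0$, of every $c\in\mathcal M$ belongs to $\K^+$. Hence $\dim\mathcal M\le p+1$. Equality holds if and only if $\K$ has the form \eqref{eq:K} for some nodes.
\end{prop}
Appendix~\ref{app:converse} gives the proof.

Discounted VARs are therefore the only filtered VARs with the largest possible number of exact equivalences. The result also shows what cannot be had. If the last nonzero weight is $c_h$, the tails of $c$ span a space of dimension $h+1$. So no filtered VAR always matches the LP at a single horizon $h>p$, or on the cumulative response up to such a horizon. An exact equivalence that reaches past the lag order must involve infinitely many horizons.

\section{Equivalence at Long Horizons}\label{sec:horizon}

\subsection{Present Values at All Discount Factors}

The weights $\delta^h$ average over effectively $(\sum_h\delta^h)^2/\sum_h\delta^{2h}=(1+\delta)/(1-\delta)$ periods. Fix a largest effective horizon $H>1$ and let $\bar\delta\equiv(H-1)/(H+1)$. The \emph{worst-case gap} of a VAR estimand is
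\[
\mathcal E\equiv\sup_{\text{DGP}}\ \sup_{0\le\delta\le\bar\delta}\ \frac{\sqrt{1-\delta^2}}{\sigma_Y}\,\|\theta(\delta)-\beta(\delta)\|_\Sigma .
\]
The largest possible value of $\|\beta(\delta)\|_\Sigma$ is $\sigma_Y/\sqrt{1-\delta^2}$, so always reporting a zero response gives $\mathcal E=1$. The relevant rate is
\begin{equation}\label{eq:gamma}
\gamma\equiv\frac{\pi\,\mathrm K(1/H)}{\mathrm K(\sqrt{1-H^{-2}})}\ \ge\ \frac{\pi^2}{2\log(4H)},
\end{equation}
where $\mathrm K(x)\equiv\int_0^1[(1-y^2)(1-x^2y^2)]^{-1/2}dy$. For the inequality, see \citet[Section 3]{BT}.

\begin{prop}\label{prop:rate}
Let $H>1$ and $p\ge1$.
\begin{enumerate}
\item[(i)] With a binary state, the backshifted VAR with $p$ lags has
\[
\mathcal E\ge\bar\delta^{\,p+1}\ge1-\frac{2(p+1)}{H+1}.
\]
\item[(ii)] Set $m<p$ nodes to zero. The other nodes can be chosen, depending only on $H$ and $p-m$, such that for any choice of $\bQ_t$ the discounted VAR has
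\[
\mathcal E\le4e^{-\gamma(p-m)} .
\]
\item[(iii)] Every filtered VAR with $p$ filters and $\ell$ outcome lags has
\[
\mathcal E\ge\frac1{\sqrt{\ell+1}}\max\left\{\frac{e^{-\gamma(p+1)}}{p+2},\ \frac25\exp\left(-\frac{\pi^2(p+2)}{2\log H}\right)\right\}.
\]
\end{enumerate}
\end{prop}
Appendix~\ref{app:rate} gives the proof.

Parts (ii) and (iii) match in two senses. For fixed $H$ and $\ell\le p$, the smallest attainable gap is $e^{-\gamma p+O(\log p)}$, so the rate $\gamma$ is exact. For fixed $\ell$ and a fixed tolerance below $2/(5\sqrt{\ell+1})$, the largest attainable $\log H$ is of exact order $p$. By part (i), the backshifted VAR can keep such a tolerance only if $H=O(p)$. Table~\ref{tab} evaluates the bounds for a quarterly discount factor of $0.99$. To guarantee a gap of $0.011$, the discounted VAR needs at most 8 lags and the backshifted VAR needs at least 448.

\begin{table}[ht]
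\centering
\caption{Bounds on the Worst-Case Gap for $\bar\delta=0.99$ and $m=0$.}\label{tab}
\begin{tabular}{lccc}\toprule
 & $p=4$ & $p=8$ & $p=12$\\ \midrule
Backshifted VAR, lower bound & 0.95 & 0.91 & 0.87\\
Discounted VAR, upper bound & 0.21 & 0.011 & 0.0006\\ \bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rem:local}
The guarantee extends to weights that concentrate around a distant horizon. Take the $n$ nodes from part (ii) with $p=n$ and $m=0$, and repeat each of them $r$ times. Let $c_h=P(h)\delta^h$ with $\deg P<r$ and $0<\delta\le\bar\delta$. Appendix~\ref{app:rate} shows that
\[
\dist(c,\K^+)\le\|c\|\,\big[(1+2e^{-\gamma n})^r-1\big].
\]
This covers the negative binomial weights with mean $r\delta/(1-\delta)$, whose standard deviation is a fraction $1/\sqrt{r\delta}$ of their mean. By \eqref{eq:main}, for fixed $r$ all these local averages are matched to a given relative tolerance with $O(\log H)$ lags.
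\end{remark}

\subsection{Responses Horizon by Horizon}

By Proposition~\ref{prop:converse}, agreement at individual horizons beyond $p$ requires some restriction on the DGP. It suffices that the LP response is close to $\K$. The VAR does not have to describe the remaining dynamics correctly.

Suppose $\Sigma_Q\equiv\E[\bQ_t\bQ_t']$ is nonsingular, and define the standardized LP responses $B_h\equiv\Sigma_Q^{-1/2}\E[\bQ_{t+h}\xi_t']\Sigma^{-1/2}$. Write $\dist(B,\K)^2$ for the sum of the squared distances of the entries of $B(z)$ from $\K$. Let $\bN_t$ be the residual from projecting $\Sigma_Q^{-1/2}\bQ_t$ on $\xi_t,\xi_{t-1},\dots$, and set
\[
\frac1\kappa\equiv\min_{|z|=1,\ \|v\|=1}\ \tfrac12\,\E\big|v^*(\bN_t-z\bN_{t-1})\big|^2,
\]
where $z$ and $v$ are complex. For $\bQ_t=Y_t$, this equals $\E[\bN_t^2]-|\E[\bN_t\bN_{t-1}]|$. The constant $\kappa$ depends on neither $p$ nor the nodes.

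\begin{prop}\label{prop:point}
Let Assumption MD hold, with $\Sigma_Q$ nonsingular and $\kappa<\infty$. Every discounted VAR satisfies
\begin{equation}\label{eq:point}
\Big(\sum_{h=0}^\infty\|\theta_h-\beta_h\|_\Sigma^2\Big)^{1/2}\le\kappa\,\sigma_Y\dist(B,\K).
\end{equation}
Suppose further that $B_{m+h}=\int_{[0,\bar\delta]}x^h\,d\nu(x)$ for all $h\ge0$, where the matrix-valued measure $\nu$ has finite variation $|\nu|$ in the Frobenius norm. Then the nodes of Proposition~\ref{prop:rate}(ii) give
\[
\dist(B,\K)\le2e^{-\gamma(p-m)}\int_{[0,\bar\delta]}\frac{d|\nu|(x)}{\sqrt{1-x^2}} .
\]
\end{prop}
Appendix~\ref{app:point} gives the proof.

\begin{example}[continued]
Let the state in \eqref{eq:ex} be a Gaussian AR(1) with nonnegative autocorrelation, and take $\bQ_t=Y_t$. The transition operator $\mathcal P$ is self-adjoint on $L^2$ of the stationary law, with spectrum in $[0,1]$. Hence $\mathcal R\equiv\sqrt\rho\,\mathcal P\sqrt\rho$ is self-adjoint with spectrum in $[0,\bar\delta]$. Reversibility and the Markov property give
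\[
\E[\xi_{i,t}Y_{t+1+h}]=\E[f_i(S_{t-1})a(S_t)\rho(S_t)\cdots\rho(S_{t+h})]
=\big\langle a\sqrt\rho\,\mathcal Pf_i,\ \mathcal R^h\sqrt\rho\big\rangle_{L^2}.
\]
By the spectral theorem, the mixture condition holds with $m=1$. The innovation $u_t$ ensures $\kappa\le2\sigma_Y^2$. In this model with a continuous state, the discounted VAR is therefore within $O(e^{-\gamma p})$ of the LP at all horizons at once.
\end{example}

\subsection{Markov-Switching Models}\label{sec:ms}

An unconditional VAR is correct at all horizons when the data follow a VAR. The discounted VAR has the corresponding property under Markov switching. Let the state take finitely many values, let $f$ be the vector of regime dummies, and let $Y_t$ be the first entry of
\begin{equation}\label{eq:ms}
\by_t=\sum_{i=1}^\ell\Gamma_i(S_t,S_{t-1})\,\by_{t-i}+\boldsymbol u_t .
\end{equation}
Assume that the distribution of $(S_t,\boldsymbol u_t)$ given $\F_{t-1}$ is a time-invariant function of $S_{t-1}$. The disturbance may contain intercepts and nonlinear functions of $X_t$, and the regime $S_t$ may react to $X_t$.

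\begin{prop}\label{prop:ms}
\begin{enumerate}
\item[(i)] In model \eqref{eq:ms}, let $\bQ_t$ consist of $Y_t$ and $f(S_t)\otimes(1,\by_t',\dots,\by_{t-\ell+1}')'$, with means removed, and let Assumption MD hold. Then $\theta_h=\beta_h$ for all $h\ge0$ and any nodes.
\item[(ii)] In model \eqref{eq:ex}, let $S_t\in\{0,1\}$ have transition probabilities $0<\pi_{01}<\pi_{11}<1$, and let $a(s)=1$ and $\rho(s)=\epsilon s$. For all but countably many $\epsilon\in(0,1)$, the backshifted VAR differs from the LP at horizon $p+1$, in both states and for every $p\ge1$.
\end{enumerate}
\end{prop}
Appendix~\ref{app:ms} gives the proof.

Part (i) rests on the known fact that Markov-switching models are linear in the products of regime dummies and observables \citep{Krolzig,CFM}. Its value here is that the same VAR retains the guarantees of Propositions~\ref{prop:main} and~\ref{prop:rate}(ii) when \eqref{eq:ms} is false. The model in part (ii) is a special case of \eqref{eq:ms}. Thus the extra orthogonality condition of \citet{Winkler} can fail at every lag order, even when the data follow a state-dependent VAR with one lag.

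\section{Conclusion}

The equivalence of state-dependent LPs and VARs needs neither a binary state nor a horizon below the lag order. A linear VAR in discounted sums of the interacted shock reproduces chosen present values of the LP response exactly. It approximates all other present values up to a horizon that is exponential in the number of lags, and no filtered VAR has a better rate.

All results concern estimands under stationarity. I do not claim that the discounted VAR has a lower variance than the LP, and the findings of \citet{MOPQW} suggest that robustness for a given summary costs precision for that summary. Nodes close to one also create persistent regressors. Inference and the choice of nodes in short samples remain open.

\appendix
\section*{Appendices}

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

The first lemma holds for any $\bQ_t$ and any filters.

\begin{lem}\label{lem:energy}
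Under Assumption MD, $\sum_h\|\beta_h\|_\Sigma^2\le\sigma_Y^2$ and $\sum_h\|\theta_h\|_\Sigma^2\le\sigma_Y^2$.
\end{lem}

\begin{proof}
The projection of $Y_t$ on $\xi_t,\xi_{t-1},\dots$ is $\sum_h\beta_h'\xi_{t-h}$, which gives the first bound. The three terms on the right of \eqref{eq:var} are orthogonal. So $\Omega\equiv\E[\bV_t\bV_t']$ satisfies $\Omega\succeq\Pi\Omega\Pi'+A\Sigma A'$. Iterating gives $\Omega\succeq\sum_{h\le n}\Pi^hA\Sigma A'(\Pi^h)'$ for every $n$. Multiply by $\iota'$ and $\iota$.
\end{proof}

Define $\tilde q(z)\equiv\prod_i(z-\lambda_i)$ and the Blaschke product $b\equiv\tilde q/q$ of the nodes. The next lemma is classical.

\begin{lem}\label{lem:basis}
For $\K$ in \eqref{eq:K}, the sequences $z^jb$, $j\ge0$, form an orthonormal basis of $\K^\perp=\tilde q\,\mathcal H$. Moreover, $\K^+=\K\oplus\spn\{b\}$ and $(\K^+)^\perp=zb\,\mathcal H$.
\end{lem}

\begin{proof}
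On the unit circle $\overline{q(z)}=z^{-p}\tilde q(z)$. Hence $|b|=1$ there, and the $z^jb$ are orthonormal. For $0\le n<p$,
\[
\langle z^jb,\ z^n/q\rangle=\frac1{2\pi}\int_0^{2\pi}\frac{e^{i\omega(j+p-n)}}{q(e^{i\omega})}\,d\omega=0,
\]
because $j+p-n\ge1$ and $1/q$ is analytic on the closed disc. The closed span of the $z^jb$ is $b\mathcal H$, which equals $\tilde q\mathcal H$ since $q$ and $1/q$ are bounded on the disc. Dividing successively by the factors $z-\lambda_i$ writes any $c\in\mathcal H$ as $P+\tilde qd$ with $\deg P<p$ and $d\in\mathcal H$. So $b\mathcal H$ has codimension at most $p$ and must equal $\K^\perp$. The last two claims follow from $\K\subset\K^+$, $b\in\K^+$ and $\dim\K^+=p+1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The proof computes the LP and VAR responses of the whole vector $\bQ_t$ and compares them. For $c,d\in\mathcal H$,
\begin{equation}\label{eq:iso}
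\E\big[(c(L)\xi_t)(d(L)\xi_t)'\big]=\langle c,d\rangle\,\Sigma .
\end{equation}
Let $\eta_t\equiv b(L)\xi_t$. By \eqref{eq:iso} and Lemma~\ref{lem:basis}, $\eta_t$ is white noise with variance $\Sigma$. The closed span of $\xi_t,\xi_{t-1},\dots$ is the orthogonal sum of the spans of $\bW_t$ and of $\eta_t,\eta_{t-1},\dots$. Also, $(\xi_t,\bW_{t-1})$ and $(\bW_t,\eta_t)$ span the same space.

Write $\bW_t=D(L)\xi_t$, and let $\bQ_t=C\bW_t+\bU_t$ be the projection of $\bQ_t$ on $\bW_t$. Put $R_j\equiv\E[\bU_t\eta_{t-j}']\Sigma^{-1}$. The projection of $\bU_t$ on $\xi_t,\xi_{t-1},\dots$ is $R(L)\eta_t$. The LP response of $\bQ_t$ therefore has the power series
\begin{equation}\label{eq:lpseries}
CD(z)+b(z)R(z).
\end{equation}

Next, write the VAR in the variables $(\bW_t,\bU_t)$. This invertible change of variables does not affect the implied response of $\bQ_t$. Both $\bW_t$ and $\eta_t$ are exact linear functions of $(\xi_t,\bW_{t-1})$, so their VAR responses are $D(z)$ and $b(z)I_k$.

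It remains to find the equation for $\bU_t$. The regressor $\bU_{t-1}$ is orthogonal to $\bW_{t-1}$ by construction and to $\xi_t$ by Assumption MD. The regressors thus span the orthogonal sum of the spans of $\bW_t$, $\eta_t$ and $\bU_{t-1}$. Since $\bU_t$ is orthogonal to $\bW_t$, its fitted value is
\[
R_0\eta_t+\Phi\bU_{t-1},\qquad\text{where }\ \Phi\Gamma=\E[\bU_t\bU_{t-1}'],\quad\Gamma\equiv\E[\bU_t\bU_t'] .
\]
The VAR response of $\bU_t$ is therefore $b(z)G(z)$ with $G(z)\equiv\sum_j\Phi^jR_0z^j$. The coefficients of $G$ are square summable, because $\Gamma\succeq\Phi\Gamma\Phi'+R_0\Sigma R_0'$ can be iterated as in Lemma~\ref{lem:energy}. Subtracting $CD+bG$ from \eqref{eq:lpseries} gives
\begin{equation}\label{eq:gap}
\text{LP response of }\bQ_t-\text{VAR response of }\bQ_t=b(z)\,[R(z)-G(z)] .
\end{equation}

Since $R(0)=G(0)$, every entry of \eqref{eq:gap} lies in $zb\mathcal H=(\K^+)^\perp$. Let $c^\circ$ be the projection of $c$ on $\K^+$. Then
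\[
\sum_hc_h(\theta_h-\beta_h)=\sum_h(c_h-c_h^\circ)(\theta_h-\beta_h).
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:energy} give \eqref{eq:main} and absolute convergence. For (i), $\deg q\le p-m$, so $z^h=z^hq/q\in\K^+$ for $h\le m$. For (ii), the sequences $(h^j\delta^h)_{h\ge0}$ with $j<r$ are linear combinations of $(1-\delta z)^{-n}$, $1\le n\le r$, and these lie in $\K^+$.
\end{proof}

\section{Proof of Proposition \ref{prop:converse}}\label{app:converse}

The counterexamples here and in Appendix~\ref{app:rate} share a setup. The state is i.i.d.\ with any distribution for which $\E[f_tf_t']$ is finite and nonsingular. The shock is i.i.d.\ standard normal and independent of the state. Fix $v$ with $\|v\|_\Sigma=1$ and let $\zeta_t\equiv v'\xi_t$. The noise $u_t$ is a stationary, centered Gaussian process independent of both. For $d\in\mathcal H$, the outcome $Y_t=d(L)\zeta_t+u_t$ then satisfies Assumption MD and has $\beta(z)=d(z)v$.

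\begin{proof}
Let $T$ be the shift $(Tc)_h=c_{h+1}$, which is the adjoint of multiplication by $z$. Fix $d\perp\K^+$ and $\phi\in(-1,1)$, and define
\[
e_t=d(L)\zeta_t+u_t,\qquad Y_t=\sum_{j\ge0}\phi^je_{t-j}.
\]
Let $\chi_e$ and $\chi_u$ denote autocovariances, and set $\chi_u(j)=0$ for $j>\ell$. The equations
\[
\E[e_tY_{t-n}]=\sum_{j\ge0}\phi^j\chi_e(n+j)=0,\qquad n=\ell,\dots,1,
\]
can be solved in turn for $\chi_u(\ell),\dots,\chi_u(1)$. Any $\chi_u(0)>2\sum_{n=1}^\ell|\chi_u(n)|$ makes the spectral density positive, so such noise exists.

By \eqref{eq:iso}, $e_t$ is also orthogonal to $\xi_t$ and $\bW_{t-1}$. The outcome equation of the VAR is thus $Y_t=\phi Y_{t-1}+e_t$, and $\theta_h=0$ for all $h$. The LP response is $\beta(z)=v\,d(z)/(1-\phi z)$. For $c\in\mathcal M$ it follows that
\[
0=\Big\langle c,\frac{d}{1-\phi z}\Big\rangle=\sum_{j\ge0}\phi^j\langle T^jc,d\rangle .
\]
This holds for all $\phi\in(-1,1)$ and all $d\perp\K^+$. Hence $T^jc\in\K^+$ for all $j\ge0$. In particular $\mathcal M\subset\K^+$, so $\dim\mathcal M\le p+1$.

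If $\K$ has the form \eqref{eq:K}, equality follows from Proposition~\ref{prop:main}. Conversely, suppose $\mathcal M=\K^+$. Then $\K=T\K^+\subset\K^+$, and so $T\K\subset T\K^+=\K$. Let $\tilde q$ be the characteristic polynomial of $T$ on $\K$. It is real and has degree $p$. Its roots lie in the open unit disc, since an eigenvector of $T$ with eigenvalue $\lambda$ is a multiple of $(\lambda^h)_{h\ge0}$ and must be square summable. Take these roots as nodes. By the Cayley--Hamilton theorem, $\tilde q(T)c=0$ for every $c\in\K$, which means $\K\perp\tilde q\mathcal H$. Lemma~\ref{lem:basis} and a comparison of dimensions show that $\K$ is the space \eqref{eq:K}.
\end{proof}

\section{Proof of Proposition \ref{prop:rate}}\label{app:rate}

I use the following facts from \citet[equation (3.1), Corollary 3.2, and Theorem 3.3 with its proof]{BT}. Let $Z_n$ be the infimum of $\sup_{[-H,-1]}|F|\big/\inf_{[1,H]}|F|$ over rational functions $F$ whose numerator and denominator have degree at most $n$. Then $e^{-2\gamma n}\le Z_n\le4e^{-2\gamma n}$, with $\gamma$ from \eqref{eq:gamma}. Moreover, one such function $F_n$ has real coefficients, has modulus one on the imaginary axis, and satisfies $|F_n|\le\sqrt{Z_n}$ on $[-H,-1]$.

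\begin{lem}\label{lem:zol}
The Blaschke product of any $n\ge1$ nodes satisfies $\max_{[0,\bar\delta]}|b|\ge e^{-\gamma n}$. For some choice of $n$ nodes, $\max_{[0,\bar\delta]}|b|\le2e^{-\gamma n}$.
\end{lem}

\begin{proof}
The map $z\mapsto(z+1)/(z-1)$ sends $[0,\bar\delta]$ to $[-H,-1]$, $[1/\bar\delta,\infty]$ to $[1,H]$, and the unit circle to the imaginary axis. Since $b(1/z)=1/b(z)$, the definition of $Z_n$ gives $Z_n\le\max_{[0,\bar\delta]}|b|^2$. This proves the first claim.

The real rational function $F_n((z+1)/(z-1))$ has modulus one on the unit circle. It therefore equals $\pm b_1/b_2$, where $b_1$ and $b_2$ are the Blaschke products of its zeros and its poles in the disc. There are at most $n$ such zeros, and $|b_1|\le|b_1/b_2|\le\sqrt{Z_n}$ on $[0,\bar\delta]$. Use these zeros as nodes, adding nodes at zero if there are fewer than $n$.
\end{proof}

Let $g_\delta(z)\equiv\sqrt{1-\delta^2}/(1-\delta z)$. It has unit norm, and $\langle d,g_\delta\rangle=\sqrt{1-\delta^2}\,d(\delta)$ for all $d\in\mathcal H$.

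\begin{proof}[Proof of part (i)]
In the setup of Appendix~\ref{app:converse}, let the state be binary and let
\[
Y_t=\sqrt{1-\bar\delta^2}\,\sum_{j\ge0}\bar\delta^jX_{t-p-1-j}.
\]
Conditioning on a state changes no moment, and $(X_t,\dots,X_{t-p})$ is independent of $(Y_t,\dots,Y_{t-p})$. In each of the backshifted projections, the outcome equation thus has zero coefficients on the shock and its $p$ lags. So the backshifted response is zero at all horizons. On the other hand, $\sigma_Y=1$ and $\sqrt{1-\bar\delta^2}\,\|\beta(\bar\delta)\|_\Sigma=\bar\delta^{\,p+1}$. The second inequality is Bernoulli's, with $\bar\delta=1-2/(H+1)$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Take $p-m$ nodes from Lemma~\ref{lem:zol}, with Blaschke product $b_1$, so that $b=z^mb_1$. By Lemma~\ref{lem:basis},
\[
\dist(g_\delta,\K^+)^2=\sum_{j\ge1}\langle z^jb,g_\delta\rangle^2=\delta^2b(\delta)^2\le b_1(\delta)^2 .
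\]
Now apply \eqref{eq:main} with $c=g_\delta$.
\end{proof}

\begin{proof}[Proof of part (iii)]
Let $N\equiv p+1=\dim\K^+$ and $\Delta\equiv\max_{0\le\delta\le\bar\delta}\dist(g_\delta,\K^+)$. I first show that $\mathcal E\ge\Delta/\sqrt{\ell+1}$, and then bound $\Delta$ from below in two ways.

Choose $\delta\in[0,\bar\delta]$ and a unit vector $d\perp\K^+$ with $\langle d,g_\delta\rangle=\Delta$. Let $\chi$ be the autocovariance function of $d(L)\zeta_t$. Give the noise $u_t$ the autocovariances
\[
\chi_u(j)=\chi(j)\sum_{n=1}^\ell e^{2\pi inj/(\ell+1)} .
\]
This sequence is real, and it is positive semidefinite as a product of two positive semidefinite sequences. The sum equals $\ell$ at $j=0$ and $-1$ at $j=1,\dots,\ell$. So $Y_t=d(L)\zeta_t+u_t$ has variance $\ell+1$ and is uncorrelated with its first $\ell$ lags. It is also orthogonal to $\xi_t$ and $\bW_{t-1}$. Hence $\theta_h=0$ for all $h$, while $\sqrt{1-\delta^2}\,\|\beta(\delta)\|_\Sigma=\Delta$. This proves $\mathcal E\ge\Delta/\sqrt{\ell+1}$.

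\emph{First bound.} Let $\delta_0,\dots,\delta_N\in[0,\bar\delta]$ maximize $\prod_{i<j}|\delta_i-\delta_j|/(1-\delta_i\delta_j)$. Let $b_{(i)}$ be the Blaschke product of the $N$ points other than $\delta_i$. By maximality and Lemma~\ref{lem:zol},
\[
|b_{(i)}(\delta_i)|=\max_{[0,\bar\delta]}|b_{(i)}|\ge e^{-\gamma N}.
\]
The $N+1$ vectors $g_{\delta_i}$ are linearly independent, so their span contains a unit vector $d=\sum_i\alpha_ig_{\delta_i}$ orthogonal to $\K^+$. Its inner product with the unit vector $b_{(i)}g_{\delta_i}$ is $\alpha_ib_{(i)}(\delta_i)$. Thus $|\alpha_i|\le e^{\gamma N}$, and
\[
1=\sum_i\alpha_i\langle g_{\delta_i},d\rangle\le(N+1)\,e^{\gamma N}\Delta .
\]

\emph{Second bound.} Let $\Lambda\equiv\frac12\log H$, so that $\bar\delta=\tanh\Lambda$. Put $n\equiv N+\lceil\Lambda/5\rceil$ and $x\equiv\Lambda/n$, and now let $\delta_j\equiv\tanh(jx)$ for $j=1,\dots,n$. The Gram matrix of the $g_{\delta_j}$ has entries $\sech((j-j')x)$. Use the Fourier identity $\sech y=\frac12\int_{\mathbb R}e^{i\omega y}\sech(\pi\omega/2)\,d\omega$. For any $\alpha\in\mathbb R^n$,
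\[
\Big\|\sum_j\alpha_jg_{\delta_j}\Big\|^2\ge\frac12\int_{-\pi/x}^{\pi/x}\Big|\sum_j\alpha_je^{i\omega jx}\Big|^2\sech\Big(\frac{\pi\omega}2\Big)d\omega\ge\frac\pi x\,e^{-\pi^2/(2x)}\|\alpha\|^2 .
\]
The last step uses Parseval's identity and $\sech y\ge e^{-|y|}$. So the smallest eigenvalue of the Gram matrix is at least $\underline\lambda\equiv(\pi/x)e^{-\pi^2/(2x)}$, and every unit vector $d$ in the span of the $g_{\delta_j}$ has $\sum_j\langle d,g_{\delta_j}\rangle^2\ge\underline\lambda$. This span contains $n-N$ orthonormal vectors orthogonal to $\K^+$. Summing over them and using Bessel's inequality gives $n\Delta^2\ge(n-N)\underline\lambda$. Therefore
\[
\Delta^2\ge\frac{\pi(n-N)}{\Lambda}\,e^{-\pi^2n/(2\Lambda)}\ge\frac\pi5\,e^{-\pi^2/10}\,e^{-\pi^2(p+2)/\log H}.
\]
Finally, $(\pi/5)e^{-\pi^2/10}>0.23>(2/5)^2$.
\end{proof}

\begin{proof}[Proof of the bound in Remark \ref{rem:local}]
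Here $b=b_1^r$ with $|b_1(\delta)|\le2e^{-\gamma n}$. The inner product of $c$ with a power series is a linear combination of the derivatives of that series at $\delta$ of order below $r$. So $c$ is orthogonal to $(b_1-b_1(\delta))^rzd$ for every $d\in\mathcal H$, and
\[
\langle c,zbd\rangle=\big\langle c,\ [b_1^r-(b_1-b_1(\delta))^r]\,zd\big\rangle .
\]
By the binomial theorem, the term in square brackets has modulus at most $(1+|b_1(\delta)|)^r-1$ on the unit circle. Take the supremum over unit vectors $d$ and use $(\K^+)^\perp=zb\mathcal H$.
\end{proof}

\section{Proof of Proposition \ref{prop:point}}\label{app:point}

\begin{proof}
Apply the construction in Appendix~\ref{app:main} to $\Sigma^{-1/2}\xi_t$ and $\Sigma_Q^{-1/2}\bQ_t$. For a matrix power series, let $\|\cdot\|$ be the root of the sum of all squared coefficients. By \eqref{eq:lpseries} and Lemma~\ref{lem:basis}, $\|R\|=\dist(B,\K)$. The outcome is a linear combination of $\Sigma_Q^{-1/2}\bQ_t$ with a coefficient vector of length $\sigma_Y$. So by \eqref{eq:gap}, the left side of \eqref{eq:point} is at most $\sigma_Y\|R-G\|$.

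Write $\bU_t=R(L)\eta_t+\bN_t$. The residual $\bN_t$ is orthogonal to current and past values of $\xi_t$ by construction, and to future values by Assumption MD. The two components of $\bU_t$ are thus orthogonal at all leads and lags. For $|z|=1$ and any complex vector $v$,
\[
\operatorname{Re}\,v^*(I-z\Phi)\Gamma v=\tfrac12\,\E\big|v^*(\bU_t-\bar z\bU_{t-1})\big|^2\ge\tfrac12\,\E\big|v^*(\bN_t-\bar z\bN_{t-1})\big|^2\ge\frac{\|v\|^2}\kappa .
\]
Hence $(I-z\Phi)\Gamma$ is invertible, and its inverse has operator norm at most $\kappa$. Since $\Gamma\preceq I$, the same bound holds for $(I-z\Phi)^{-1}=\Gamma[(I-z\Phi)\Gamma]^{-1}$. Averaging the display over $z=\pm1$ also shows that $\kappa\ge1$.

Now $(I-z\Phi)G(z)=R_0$, so Parseval's identity gives $\|G\|\le\kappa\|R_0\|$. Since $G$ and $R$ both have constant term $R_0$,
\[
\|R-G\|\le\|R-R_0\|+\sqrt{\kappa^2-1}\,\|R_0\|\le\kappa\|R\| .
\]
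The last step is the Cauchy--Schwarz inequality. This proves \eqref{eq:point}.

For the second claim, $b=z^mb_1$ with $|b_1|\le2e^{-\gamma(p-m)}$ on $[0,\bar\delta]$. Entry by entry,
\[
R_j=\langle B,z^{j+m}b_1\rangle=\int x^jb_1(x)\,d\nu(x).
\]
Minkowski's inequality gives $\|R\|\le\int|b_1(x)|(1-x^2)^{-1/2}\,d|\nu|(x)$.
\end{proof}

\section{Proof of Proposition \ref{prop:ms}}\label{app:ms}

\begin{proof}[Proof of part (i)]
Before means are removed, \eqref{eq:ms} shows that $\E[\bQ_t\mid\F_{t-1}]$ equals a matrix that depends only on $S_{t-1}$, multiplied by $(1,\by_{t-1}',\dots,\by_{t-\ell}')'$. This is a fixed linear function of $\bQ_{t-1}$, and it remains one after means are removed. Likewise, $\E[\bW_t\mid\F_{t-1}]$ is linear in $\bW_{t-1}$. Hence $\E[\bV_t\mid\F_{t-1}]=\Pi\bV_{t-1}$. By iterated expectations,
\[
\beta_h'=\iota'\,\E[\bV_{t+h}\xi_t']\,\Sigma^{-1}=\iota'\Pi^h\,\E[\bV_t\xi_t']\,\Sigma^{-1}=\iota'\Pi^hA .\qedhere
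\]
\end{proof}

\begin{proof}[Proof of part (ii)]
Date the shock at $t=0$ and let $\E_s$ condition on $S_{-1}=s$. Step $p+1$ of the backshifted VAR projects $Y_{p+1}$ on $(X_j,Y_j)_{j=1}^p$ under $\E_s$. Call the residual $e$. By Proposition 1 of \citet{Winkler}, the backshifted response of $Y_j$ is $\E_s[Y_jX_0]$ for $j\le p$. The response of $X_j$ is zero for $j\ge1$. So at horizon $p+1$, the LP estimand minus the backshifted estimand is $\E_s[eX_0]$.

All second moments are power series in $\epsilon$ that converge on $(-1,1)$. The regressors have a nonsingular second-moment matrix there, because each period adds two independent shocks. Thus $\E_s[eX_0]$ is real analytic in $\epsilon$. It suffices to show that it is not identically zero, since it then has countably many zeros for each of the countably many pairs $(p,s)$.

Let $\mu_j\equiv\E_s[S_j]$ and $M_{jj}\equiv1$. For $i>j\ge0$, let $M_{ij}\equiv\E_s[S_j\cdots S_{i-1}]=\mu_j\pi_{11}^{i-j-1}$. Iterating on \eqref{eq:ex} gives, for $i\ge j$,
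\[
\E_s[Y_iX_j]=\epsilon^{i-j}M_{ij},\qquad\E_s[Y_iY_j]=\epsilon^{i-j}\big(2M_{ij}+O(\epsilon^2)\big).
\]
Also $\E_s[Y_iX_j]=0$ for $i<j$. For $\epsilon\ne0$, write the residual as
\[
e=\sum_{i=1}^{p+1}\epsilon^{p+1-i}c_iY_i-\sum_{i=1}^p\epsilon^{p+1-i}d_iX_i,\qquad c_{p+1}=1 .
\]
Divide the normal equations for $X_j$ and $Y_j$ by $\epsilon^{p+1-j}$. The coefficients on unknowns with $i<j$ are then $O(\epsilon^2)$. As $\epsilon\to0$, the system converges to
\[
\sum_{i\ge j}c_iM_{ij}=d_j,\qquad2\sum_{i\ge j}c_iM_{ij}=d_j,\qquad j=1,\dots,p .
\]
This is equivalent to $d_j=0$ and the unit triangular system $\sum_{i\ge j}c_iM_{ij}=0$. It is nonsingular, so the coefficients converge to its solution.

For that solution, put $r_j\equiv\sum_{i>j}c_i\pi_{11}^{i-j-1}$. Then $r_p=1$, $c_j=-\mu_jr_j$ and $r_{j-1}=c_j+\pi_{11}r_j=(\pi_{11}-\mu_j)r_j$. Therefore
\[
\lim_{\epsilon\to0}\frac{\E_s[eX_0]}{\epsilon^{p+1}}=\sum_{i=1}^{p+1}c_iM_{i0}=\mu_0r_0=\mu_0\prod_{j=1}^p(\pi_{11}-\mu_j).
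\]
This is positive, because $0<\mu_j<1$ for $j\ge0$ and $\pi_{11}-\mu_j=(1-\mu_{j-1})(\pi_{11}-\pi_{01})$ for $j\ge1$.
\end{proof}

\end{document}
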